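\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf Multipliers Beyond the Zames--Falb Class for\\ Barrier-Based Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integral quadratic constraints (IQCs) are constructed for barrier-based model predictive control with a compact, convex, time-invariant input constraint set. Every linear filter that preserves feasibility is shown to give a full-block dynamic multiplier, with a correction term proportional to the barrier parameter $\mu$. Conversely, only these multipliers and their limits can occur in an IQC whose upper left block is zero. For symmetric boxes with the logarithmic barrier, the multipliers that need no correction are determined exactly. For stable plants with identical stage barriers and a sufficiently long horizon, a first-order multiplier certifies a robustness margin that is independent of the horizon. In an example, Zames--Falb multipliers certify no gain above $3$, whereas the new multipliers certify a gain of order $\mu^{-1/2}$ for small $\mu$, which is the order of the true margin.
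\end{abstract}

\section{Introduction}
Model predictive control (MPC) obtains each control move from a constrained optimization, so the feedback law is nonlinear and known only implicitly. When the plant is linear and stable and only its inputs are constrained, the loop is a Lur'e system, and its robustness can be tested with integral quadratic constraints (IQCs)~\cite{MR}. The strength of the test depends on how many multipliers are known for the optimizer. In this paper we enlarge the known class for barrier-based MPC and prove converse results for the enlarged class.

Zames--Falb (ZF) multipliers~\cite{ZF,Willems} are the usual dynamic multipliers for monotone nonlinearities. Full-block versions for repeated nonlinearities were given in~\cite{Damato}, and the largest classes valid for \emph{all} repeated monotone nonlinearities were found in~\cite{KS,MS}. A particular nonlinearity may admit more. Constant diagonally dominant matrices have long been used for saturation in digital filters~\cite{LM,Kar}, and the repeated ReLU is treated in~\cite{Noori}. For MPC, quadratic constraints were derived from the optimality conditions in~\cite{Primbs}. Scalar ZF multipliers were established in~\cite{HW}, and block-diagonal ones for staged constraints in~\cite{HL}. In~\cite{Lovaas} the cost function is designed so that a robustness test is satisfied.

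Barrier-based MPC originates in~\cite{WH}, and weighted and relaxed barriers are developed in~\cite{FE}. Petsagkourakis, Heath, Carrasco and Theodoropoulos~\cite{PHCT} showed that it admits ZF multipliers with an improved slope. Their multipliers are scalar for general convex constraints and block-diagonal for staged constraints, and they indicate a symmetric full-block extension for symmetric boxes. Shima, Kato and Bullo~\cite{SKB} recently recovered the block-diagonal class by a general procedure, and conjectured that full-block multipliers for repeated barriers may be less conservative. We confirm this, and go beyond the full-block ZF class. For hard, time-invariant constraints with the origin in their interior, the results are as follows.
\begin{enumerate}
\item For any compact convex constraint set and any self-concordant barrier, each feasibility-preserving filter $T$ gives an IQC with multiplier $I-T$ and a correction of order $\mu$. No staged or repeated structure is needed. Up to scaling and limits, no other multiplier occurs in an IQC with zero upper left block (Theorem~\ref{main}).
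\item For symmetric box or ellipsoidal stage constraints with the logarithmic barrier, we give necessary and sufficient conditions for the uncorrected IQC of~\cite{PHCT} (Theorem~\ref{exact}). For arbitrary boxes, hard or soft, we do so under a sign restriction on the multiplier (Theorem~\ref{dc}).
\item For identical stage barriers and a horizon above an explicit threshold, the stability test succeeds under a small-gain condition that does not involve the horizon (Theorem~\ref{rh}). The block-diagonal test can fail for every horizon, even without uncertainty (Proposition~\ref{ex1}).
\item The gain margin certified by the new multipliers can exceed that certified by full-block ZF multipliers by an unbounded factor (Proposition~\ref{ex2}).
\end{enumerate}

Section~\ref{not} fixes the notation, Section~\ref{form} describes the controller and Section~\ref{back} collects known results. Section~\ref{prop} contains three lemmas, from which the multipliers are derived in Section~\ref{mult}. Their computation is discussed in Section~\ref{search}. Robust stability and two examples are treated in Section~\ref{rob}, and Section~\ref{conc} concludes.

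\section{Notation}\label{not}
Sequences are indexed by $\mathbb Z$. The inner product and norm of $l_2$ are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. The Euclidean norm is $|\cdot|$, and $|v|_K^2=v^TKv$, $\|V\|_K^2=\ip{V}{KV}$. The set of bounded time-invariant operators on $l_2$ is $\mathbf L_\infty$. For $M\in\mathbf L_\infty$ we write $(MV)_t=\sum_kM_kV_{t-k}$ and $M(z)=\sum_kM_kz^{-k}$, with real matrices $M_k$. Its adjoint is $M^*$, and it is \emph{summable} if $\sum_k\|M_k\|<\infty$. The proper rational transfer matrices with all poles in the open unit disk form $\mathbf{RH}_\infty$. The symbol $\succeq$ denotes the semidefinite order, $\geq$ is entrywise, and $\one$ is the vector of ones. The normal cone of a convex set $\cU$ at $v\in\cU$ is $\cN(v)=\{\nu:\nu^T(v-v')\geq0\ \forall v'\in\cU\}$.

\section{Formulation of Barrier MPC}\label{form}
The model is
\begin{equation}
x_{t+1}=Ax_t+B_uu_t,\qquad y_t=Cx_t,
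\end{equation}
with $A$ Schur stable. For a horizon $N$, let $U=(\hat u_0,\dots,\hat u_{N-1})$ be the planned inputs and $\hat x_0=x,\hat x_1,\dots,\hat x_N$ the predicted states. With $Q,R\succ0$ the cost is
\begin{equation}\label{cost}
\begin{split}
J(x,U)&=\sum_{i=0}^{N}|\hat x_i|_Q^2+\sum_{i=0}^{N-1}|\hat u_i|_R^2\\
&=U^THU+2U^TSx+x^TYx.
\end{split}
\end{equation}
The constraint is $U\in\cU$. The set $\cU$ is compact, convex and time invariant, and contains the origin in its interior.

\begin{definition}
$\cB$ is the set of functions $B(U)=B_0(U)-B_0(0)-\nabla B_0(0)^TU$, where $B_0$ is a positive multiple of a $\vartheta$-self-concordant barrier for $\cU$.
\end{definition}

The main example is $\cU=\{U:F_i(U)\preceq I\ \forall i\}$, where the $F_i$ are finitely many linear maps into symmetric matrices, with
\begin{equation}\label{logdet}
B(U)=-\sum_i\omega_i\big(\ln\det(I-F_i(U))+\tr F_i(U)\big)
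\end{equation}
and weights $\omega_i>0$. By a Schur complement, this includes the logarithmic barrier for convex quadratic constraints. For a polytope $\cU=\{U:LU\leq\one\}$ with rows $L_i$, it becomes
\begin{equation}\label{log}
B(U)=-\sum_i\omega_i\big(\ln(1-L_iU)+L_iU\big),
\end{equation}
which covers both gradient and weight recentering.

For $B\in\cB$ and $\mu\geq0$, the controller evaluates
\begin{equation}\label{phi}
\phi(\theta)=\arg\min_{U\in\cU}\ \tfrac12U^THU-\theta^TU+\mu B(U)
\end{equation}
at $\theta=-Sx$, and applies the first move $u=EU$, where $E=[I\ 0\ \cdots\ 0]$. For $\mu=0$ the last term is absent and (\ref{phi}) is nominal MPC. The map $\phi$ is Lipschitz and $\phi(0)=0$. If $\mu>0$, then $U=\phi(\theta)$ exactly when $U\in\operatorname{int}\cU$ and
\begin{equation}\label{kkt}
\theta=HU+\mu\nabla B(U).
\end{equation}
If $\mu=0$, the condition is $\theta-HU\in\cN(U)$.

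Let $m\geq0$ satisfy $\nabla^2B\succeq mI$ everywhere, and put
\begin{equation}
\Gamma=\nabla^2B(0),\quad H_0=H+\mu\Gamma,\quad\tilde H=H+\mu mI.
\end{equation}
The matrix $\tilde H$ is the one used in~\cite{PHCT}, and $\tilde H\preceq H_0$.

\section{Background}\label{back}
\subsection{Properties of Convex Functions}
Let $B_0$ be a $\vartheta$-self-concordant barrier for $\cU$ and $\Gamma=\nabla^2B_0(0)$. Then $\Gamma\succ0$, and for $U\in\operatorname{int}\cU$ and $V\in\cU$ we have~\cite[Ch.~4]{Nesterov}
\begin{equation}\label{sc1}
\nabla B_0(U)^T(V-U)\leq\vartheta,\qquad|\nabla B_0(0)|_{\Gamma^{-1}}^2\leq\vartheta.
\end{equation}
If $r=|U|_\Gamma<1$, then also
\begin{equation}\label{sc2}
(1-r)^2\Gamma\preceq\nabla^2B_0(U)\preceq(1-r)^{-2}\Gamma.
\end{equation}

\begin{theorem}[{\cite[Cor.~23.5.3, Thm.~25.6]{Rock}}]\label{rock}
Let $h(\nu)=\max_{v\in\cU}\nu^Tv$. The set of maximizers is $\partial h(\nu)$. It is the closed convex hull of the limits of $\nabla h(\nu_j)$, where $\nu_j\to\nu$ through points at which $h$ is differentiable.
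\end{theorem}

\subsection{Integral Quadratic Constraints}
For $M\in\mathbf L_\infty$, $Z=Z^*\in\mathbf L_\infty$ and a symmetric matrix $K$, let
\begin{equation}\label{Pi}
\Pi[M,K,Z]=\begin{bmatrix}0&M\\M^*&Z-KM-M^*K\end{bmatrix}.
\end{equation}
We say that $\phi$ \emph{admits} $\Pi[M,K,Z]$ if
\begin{equation}\label{iqc}
\cQ(\theta,U):=2\ip{\theta-KU}{MU}+\ip{U}{ZU}\geq0
\end{equation}
for all $\theta\in l_2$ and $U_t=\phi(\theta_t)$. Every self-adjoint $\Pi\in\mathbf L_\infty$ with zero upper left block equals $\Pi[M,H_0,Z]$ for exactly one pair $(M,Z)$.

The uncertain loop, with all signals zero for $t<0$, is
\begin{equation}\label{loop}
\begin{bmatrix}v\\\theta\end{bmatrix}=G\begin{bmatrix}w\\U\end{bmatrix}+d,\quad w=\Delta(v),\quad U=\phi(\theta).
\end{equation}
Here $G\in\mathbf{RH}_\infty$, and $\Delta$ is causal with $\|\Delta(v)\|\leq\|v\|$. The loop is \emph{stable} if there is $c$ such that every solution with $d\in l_2$ satisfies $\|(w,U)\|\leq c\|d\|$. The \emph{stability test} asks for $\epsilon>0$ such that
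\begin{equation}\label{test}
\|v\|^2-\|w\|^2+\cQ(\theta,U)\leq-\epsilon\|(w,U)\|^2
\end{equation}
for all $(w,U)\in l_2$ and $(v,\theta)=G(w,U)$. This is equivalent to the frequency-domain inequality of~\cite{MR}. Without uncertainty, $v$ and $w$ are deleted.

\subsection{Zames--Falb Multipliers}
\begin{definition}
A summable $M$ is \emph{row dominant} if, for all $i$,
\begin{equation}\label{row}
M_{0,ii}\geq\sum_{(k,j)\neq(0,i)}|M_{k,ij}|.
\end{equation}
It is \emph{doubly dominant} if $M$ and $M^*$ are row dominant, and \emph{doubly hyperdominant} if in addition the coefficients on the right of (\ref{row}) are nonpositive.
\end{definition}

The full-block ZF multipliers for repeated scalar monotone nonlinearities are the doubly hyperdominant ones, or the doubly dominant ones in the odd case~\cite{KS}. By Gershgorin's theorem, all of them satisfy $M+M^*\succeq0$.

The main result of~\cite{PHCT} is that $\phi$ admits $\Pi[M,\tilde H,0]$ when $M$ is block diagonal and each block is a scalar ZF multiplier times an identity. There is one block for each decoupled group of constraints, and so a single block for a general convex set. (We interchange $M$ and $M^*$, and order the products as in~\cite[Cor.~12]{SKB}.)

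\section{Properties for Barrier MPC}\label{prop}
A sequence $V$ is \emph{feasible} if $V_t\in\cU$ for all $t$. A summable, possibly noncausal, operator $T$ \emph{preserves feasibility} if $TV$ is feasible whenever $V$ is.

\begin{definition}
$\cF$ is the set of operators $c(I-T)$, where $c>0$ and $T$ preserves feasibility. $\cA$ is the set of $M\in\mathbf L_\infty$ such that
\begin{equation}\label{adm}
\nu^T(MV)_t\geq0
\end{equation}
for every finitely supported feasible $V$, every $t$ and every $\nu\in\cN(V_t)$.
\end{definition}

The first lemma adapts the Nagumo and Farkas conditions for invariant sets~\cite{Blanchini} to convolution operators.

\begin{lemma}\label{cone}
\begin{enumerate}
\item Every $M\in\cA$ is summable and satisfies (\ref{adm}) for all feasible $V$.
\item $\cF\subset\cA$, and $M\in\cA$ if and only if $M+\epsilon I\in\cF$ for all $\epsilon>0$.
\item If $\cU=\{U:LU\leq\one\}$, then $\cA=\cF$. In this case $M\in\cA$ if and only if there are a diagonal matrix $D\geq0$ and a summable $\Theta$ with all $\Theta_k\geq0$ such that
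\begin{equation}\label{lp}
LM(z)=(D-\Theta(z))L,\qquad\Theta(1)\one\leq D\one.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{appA}.
\end{IEEEproof}

The second lemma shows that the nonlinear part of $\nabla B$ behaves like a normal vector to $\cU$, up to a quadratic error.

\begin{lemma}\label{normal}
For each $B\in\cB$ there is $\chi$ such that
\begin{equation}\label{chi}
(\nabla B(U)-\Gamma U)^T(V-U)\leq\chi|U|_\Gamma^2
\end{equation}
for all $U\in\operatorname{int}\cU$ and $V\in\cU$. For the barriers (\ref{logdet}) and (\ref{log}) one can take $\chi=1$.
\end{lemma}
\begin{IEEEproof}
For (\ref{logdet}), put $X_i=F_i(U)\prec I$. The left side of (\ref{chi}) is
\[
\sum_i\omega_i\tr\big[X_i^2(I-X_i)^{-1}(F_i(V)-X_i)\big].
\]
Since $X_i^2(I-X_i)^{-1}\succeq0$ and $F_i(V)\preceq I$, this is at most $\sum_i\omega_i\tr X_i^2=|U|_\Gamma^2$.

In general, (\ref{chi}) is unchanged when $B$ is scaled, so we may assume (\ref{sc1}) and (\ref{sc2}). Let $\delta$ be the diameter of $\cU$ in the norm $|\cdot|_\Gamma$, and let $r=|U|_\Gamma$. If $r\leq1/2$, integration of (\ref{sc2}) gives
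\[
|\nabla B(U)-\Gamma U|_{\Gamma^{-1}}\leq r\int_0^1\big((1-sr)^{-2}-1\big)ds=\frac{r^2}{1-r},
\]
so the left side of (\ref{chi}) is at most $2\delta r^2$. If $r>1/2$, then (\ref{sc1}) bounds it by $\vartheta+\sqrt\vartheta\,\delta+r\delta$. Thus $\chi=4\vartheta+(4\sqrt\vartheta+2)\delta$ works in both cases.
\end{IEEEproof}

The third lemma concerns symmetric box and ellipsoidal stage constraints. Let $\bar L$ be a square invertible matrix with row blocks $\bar L_i$, and let
\begin{equation}\label{sym}
\begin{split}
\cU&=\{U:|\bar L_iU|\leq1\ \forall i\},\\
B(U)&=-\sum_i\omega_i\ln(1-|\bar L_iU|^2).
\end{split}
\end{equation}
For $q\geq2$ define
\begin{equation}
g_q(v)=\sum_i\omega_i|\bar L_iv|^{q-2}\bar L_i^T\bar L_iv.
\end{equation}
Then $\Gamma v=2g_2(v)$ and $\nabla B=2(g_2+g_4+g_6+\cdots)$ on $\operatorname{int}\cU$. The lemma is an infinitesimal form of classical interpolation between $l_q$ and $l_\infty$, proved by the usual truncation argument~\cite{BL}.

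\begin{lemma}\label{interp}
Assume (\ref{sym}), and let $M\in\cA$ and $p>q\geq2$. If $\ip{g_q(V)}{MV}\geq0$ for all $V\in l_2$, then $\ip{g_p(V)}{MV}\geq0$ for all $V\in l_2$.
\end{lemma}
\begin{IEEEproof}
Let $\xi_{i,t}=\bar L_iV_t$. For $s>0$ write $V=V'+V''$, where $\bar L_iV'_t$ is the projection of $\xi_{i,t}$ on the ball of radius $s$. Then $V'/s$ is feasible and
\[
g_q(V''_t)=\sum_{i:|\xi_{i,t}|>s}\omega_i(|\xi_{i,t}|-s)^{q-1}\frac{\bar L_i^T\xi_{i,t}}{|\xi_{i,t}|}\in\cN(V'_t/s).
\]
Hence $\ip{g_q(V'')}{MV'}\geq0$ by Lemma~\ref{cone}. Also $\ip{g_q(V'')}{MV''}\geq0$ by hypothesis, so $\ip{g_q(V'')}{MV}\geq0$.

Multiply by $s^{p-q-1}$ and integrate over $s>0$. We have $\int_0^r(r-s)^{q-1}s^{p-q-1}ds=cr^{p-1}$ with $c>0$, so the result is $c\ip{g_p(V)}{MV}\geq0$. Fubini's theorem applies because $\sum_t|V_t|^{p-1}|(MV)_t|<\infty$.
\end{IEEEproof}

\section{Multipliers for Barrier MPC}\label{mult}
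\subsection{Multipliers for General Convex Constraints}
\begin{theorem}\label{main}
Let $B\in\cB$ and $\mu\geq0$, and let $\chi$ be as in Lemma~\ref{normal}.
\begin{enumerate}
\item If $T$ preserves feasibility, then $\phi$ admits
\begin{equation}\label{newPi}
\Pi[\,I-T,\ H_0,\ 2\chi\mu\Gamma\,].
\end{equation}
\item If $\phi$ admits $\Pi[M,H_0,Z]$, then $M\in\cA$ and $Z\succeq0$.
\item For $\mu=0$, the conditions in 2) are also sufficient.
\end{enumerate}
In particular, if $\cU$ is a polytope, then $\phi$ admits $\Pi[M,H_0,Z]$ for some $Z$ if and only if $M$ satisfies (\ref{lp}).
\end{theorem}
\begin{IEEEproof}
For $\mu=0$ we have $\theta_t-HU_t\in\cN(U_t)$, so 1) and 3) follow from Lemma~\ref{cone}. For $\mu>0$, (\ref{kkt}) and (\ref{chi}) with $V=(TU)_t$ give
\[
(\theta_t-H_0U_t)^T(U_t-(TU)_t)+\chi\mu|U_t|_\Gamma^2\geq0.
\]
Summation over $t$ proves 1).

For 2), note that every finitely supported $U$ with values in $\operatorname{int}\cU$ is produced by the finitely supported $\theta$ in (\ref{kkt}), also when $\mu=0$. Take $U=\epsilon V$ with $V$ finitely supported. Then $\theta-H_0U=o(\epsilon)$, and (\ref{iqc}) gives $\ip{V}{ZV}\geq0$ as $\epsilon\to0$. Thus $Z\succeq0$.

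Next fix $V_t\in\operatorname{int}\cU$ for $t\neq0$, with finitely many nonzero, and let $b=\sum_{k\neq0}M_kV_{-k}$. Let $h$ be differentiable at $\nu$. Choose $\theta_0=s\nu$, and choose the other $\theta_t$ so that $U_t=V_t$. The function $f(v)=\frac12v^THv+\mu B(v)$ is nonnegative, so optimality of $U_0=\phi(s\nu)$ gives
\[
\nu^TU_0\geq\nu^Tv-f(v)/s\qquad\forall v\in\operatorname{int}\cU.
\]
Therefore $U_0$ tends to the unique maximizer $\nabla h(\nu)$ as $s\to\infty$. Since $\cQ(\theta,U)=2s\nu^T(M_0U_0+b)+O(1)$, we obtain
\[
\nu^T(M_0\nabla h(\nu)+b)\geq0.
\]
By Theorem~\ref{rock}, $\nu^T(M_0V_0+b)\geq0$ then holds for every $\nu$ and every $V_0\in\partial h(\nu)$, that is, whenever $\nu\in\cN(V_0)$. By continuity the other $V_t$ may lie on the boundary of $\cU$. Time invariance now gives $M\in\cA$.

The last statement follows from 1), 2) and Lemma~\ref{cone}.
\end{IEEEproof}

\begin{remark}
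Every $T$ with $\sum_k\|T_k\|$ small enough preserves feasibility. Full-block multipliers therefore exist for every $\cU$, including the sets for which~\cite{PHCT} gives only scalar ones. For example, under uniform magnitude limits and rate limits between successive planned moves, $T$ may shift the previous plan and repeat its last move. The constant $m$, which~\cite{PHCT} obtains in general from a nonconvex program, is not needed in (\ref{newPi}).
\end{remark}

\subsection{Multipliers for Polytopic Constraints}
For the barrier (\ref{log}) the correction can be assigned row by row. Let $\Omega=\diag(\omega_i)$.

\begin{corollary}\label{poly}
Let $B$ be given by (\ref{log}), and let $M,D,\Theta$ be as in (\ref{lp}). Then $\phi$ admits $\Pi[M,H_0,2\mu L^T\Omega DL]$.
\end{corollary}
\begin{IEEEproof}
The case $\mu=0$ is in Theorem~\ref{main}. For $\mu>0$ put $\xi=LU$. By (\ref{kkt}),
\[
\theta_t-H_0U_t=\mu\sum_i\omega_i\frac{\xi_{i,t}^2}{1-\xi_{i,t}}L_i^T,
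\]
and (\ref{lp}) gives $L_i(MU)_t\geq D_{ii}(\xi_{i,t}-1)$. Hence $(\theta_t-H_0U_t)^T(MU)_t\geq-\mu\sum_i\omega_iD_{ii}\xi_{i,t}^2$.
\end{IEEEproof}

If the weights may be chosen, the correction can be avoided.

\begin{corollary}\label{weights}
Let (\ref{lp}) hold with $\Theta(1)\one<D\one$, and use the weights $\omega^T=\one^T(D-\Theta(1))^{-1}$ in (\ref{log}). Then $\phi$ admits $\Pi[M,H,0]$ for every $\mu\geq0$.
\end{corollary}
\begin{IEEEproof}
A Neumann series gives $(D-\Theta(1))^{-1}\geq D^{-1}$, so $\omega>0$. These weights make $\Omega(D-\Theta)$ doubly hyperdominant, and the classical argument~\cite{Willems} applies.

In detail, $f(a)=-\ln(1-a)-a$ is nonnegative and satisfies $f'(a)(a-b)\geq f(a)-f(b)$. Use this with $a=L_iU_t$, taking $b=L_jU_{t-k}$ with coefficient $\omega_i\Theta_{k,ij}$, and $b=0$ with coefficient $\omega_i(D\one-\Theta(1)\one)_i$. With $\bar f_i=\sum_tf(L_iU_t)$, summation yields
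\[
\ip{\nabla B(U)}{MU}\geq\omega^T(D-\Theta(1))\bar f=\one^T\bar f\geq0.
\]
Now apply (\ref{kkt}) if $\mu>0$, and Theorem~\ref{main} if $\mu=0$.
\end{IEEEproof}

\begin{remark}
Suppose nominal MPC with polytopic constraints passes (\ref{test}) with some IQC of the form (\ref{Pi}). By Theorem~\ref{main}, it passes with $\Pi[M+\epsilon I,H,0]$ for some $M\in\cA$ and small $\epsilon>0$. By Corollary~\ref{weights}, a suitably weighted barrier MPC then passes for \emph{every} $\mu$. Remark~\ref{sharp} shows that this is false for unit weights.
\end{remark}

\subsection{Multipliers for Box/Staged Constraints}
We now ask which multipliers need no correction for a given barrier.

\begin{theorem}\label{exact}
Assume (\ref{sym}), and let $\mu>0$ and $M\in\mathbf L_\infty$.
\begin{enumerate}
\item $\phi$ admits $\Pi[M,H_0,0]$ if and only if $M\in\cA$ and
\begin{equation}\label{quartic}
\ip{g_4(V)}{MV}\geq0\qquad\forall V\in l_2.
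\end{equation}
\item Let $0\leq\tau<1$. Then $\phi$ admits $\Pi[M,H+\tau\mu\Gamma,0]$ if and only if $M\in\cA$ and
\begin{equation}\label{pos}
\Gamma M+M^*\Gamma\succeq0.
\end{equation}
In that case $\phi$ also admits $\Pi[M,H_0,0]$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $e_q(U)=\ip{g_q(U)}{MU}$, so that (\ref{pos}) means $e_2\geq0$. For $\theta\in l_2$ and $U=\phi(\theta)$ we have $\sup_{i,t}|\bar L_iU_t|<1$, because each $U_t$ is interior and $U_t\to0$. The series for $\nabla B(U)$ therefore converges in $l_2$. For $K=H+\tau\mu\Gamma$ with $0\leq\tau\leq1$, (\ref{kkt}) gives
\begin{equation}\label{series}
\cQ(\theta,U)=4\mu\big[(1-\tau)e_2(U)+e_4(U)+e_6(U)+\cdots\big].
\end{equation}
If $M\in\cA$, then by Lemma~\ref{interp} either of $e_2\geq0$ and $e_4\geq0$ makes all later terms nonnegative. This proves sufficiency and the last statement.

Conversely, $M\in\cA$ is necessary by Theorem~\ref{main}. Put $U=\epsilon V$ in (\ref{series}) and let $\epsilon\to0$. The leading term gives $e_2(V)\geq0$ if $\tau<1$, and $e_4(V)\geq0$ if $\tau=1$.
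\end{IEEEproof}

\begin{remark}
For a symmetric box, (\ref{adm}) says exactly that $\bar LM\bar L^{-1}$ is row dominant. With equal bounds, unit weights and the largest $m$, we have $H_0=\tilde H$. Part 1) then lists \emph{all} $M$ for which the IQC of~\cite{PHCT} holds. By part 2), the column dominance required of ZF multipliers can be replaced by $M+M^*\succeq0$ with no loss of slope. For instance, for a two-dimensional box consider
\[
M=\begin{bmatrix}1&-1\\0&c\end{bmatrix}.
\]
It is a ZF multiplier only for $c\geq1$. It satisfies (\ref{pos}) for $c\geq1/4$, and (\ref{quartic}) for $c\geq\max_a(a^3-a^4)=27/256$. With the correction of Corollary~\ref{poly}, every $c\geq0$ is allowed.
\end{remark}

The next result allows asymmetric boxes, unequal barriers and soft constraints. In this theorem only, $B$ need not belong to $\cB$. Instead, $B(v)=\sum_ib_i(v_i)$, where $b_i$ is differentiable on an open interval $I_i\ni0$, possibly $\mathbb R$, and tends to $+\infty$ at finite endpoints. We assume that $\psi_i(a)=b_i'(a)-ma$ is nondecreasing and that $\psi_i(0)=0$. The minimum in (\ref{phi}) is over $\prod_iI_i$, and $\psi(v)=(\psi_i(v_i))_i$.

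\begin{theorem}\label{dc}
Let $B$ be as just described and $\mu>0$. Let $M$ be summable, with $M_{k,ij}\leq0$ for $(k,j)\neq(0,i)$. Then $\phi$ admits $\Pi[M,\tilde H,0]$ if and only if
\begin{equation}\label{static}
\psi(v)^TM(1)v\geq0\qquad\forall v\in\textstyle\prod_iI_i.
\end{equation}
\end{theorem}
\begin{IEEEproof}
By (\ref{kkt}), $\cQ(\theta,U)=2\mu\ip{\psi(U)}{MU}$. Since $\phi$ is Lipschitz, it suffices to consider finitely supported $\theta$, or equivalently finitely supported $U$. For necessity, let $U_t=v$ for $1\leq t\leq\ell$ and $U_t=0$ otherwise. Divide by $\ell$ and let $\ell\to\infty$.

For sufficiency, rearrange a finitely supported scalar sequence $a$ into $a^\sharp$ as follows. Place its positive values at $t=1,2,\dots$ and its negative values at $t=-1,-2,\dots$, each in order of decreasing magnitude. For two such sequences and any $k$,
\[
\sum_ta_tb_{t-k}\leq\sum_ta^\sharp_tb^\sharp_t.
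\]
To see this, discard the products of opposite signs and apply the rearrangement inequality~\cite[Thm.~368]{HLP} to the positive parts and to the negative parts.

Rearrange each component of $U$ in this way. Monotonicity gives $\psi_i(a)^\sharp=\psi_i(a^\sharp)$, and the terms with coefficient $M_{0,ii}$ do not change. All other coefficients are nonpositive, so
\[
\ip{\psi(U)}{MU}\geq\sum_t\psi(U^\sharp_t)^TM(1)U^\sharp_t\geq0.
\]
\end{IEEEproof}

\section{Convex Search for Multipliers}\label{search}
Sums of valid IQCs are valid. The multipliers of~\cite{PHCT} can therefore be kept as one summand, and the resulting test is never more conservative than theirs.

Restrict $M$ and $\Theta$ to finite impulse response (FIR) operators with $|k|\leq N_{ZF}$. The IQC of Corollary~\ref{poly} is linear in $(M_k,D,\Theta_k)$, and so are the conditions (\ref{lp}). For symmetric boxes, row dominance of $\Lambda=\bar LM\bar L^{-1}$ is a polyhedral condition. By the KYP lemma~\cite{Rantzer}, (\ref{test}) and the strict form of (\ref{pos}) become linear matrix inequalities. The search over these classes is thus a semidefinite program.

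Nothing is lost within these classes as $N_{ZF}\to\infty$. Indeed, deleting the coefficients with $|k|>N_{ZF}$ preserves (\ref{lp}) and (\ref{row}). It changes $M$ by an arbitrarily small amount in norm, while (\ref{test}) is strict and (\ref{pos}) becomes strict on adding a small multiple of $I$ to $M$.

For symmetric boxes, (\ref{quartic}) has a second-order cone sufficient condition. Let $a_{ij}=\sum_k|\Lambda_{k,ij}|$, omitting $k=0$ when $i=j$. By the arithmetic--geometric mean inequality, (\ref{quartic}) holds if there are $\alpha_{ij},\beta_{ij}\geq0$ with
\[
\omega_ia_{ij}\leq\alpha_{ij}^{3/4}\beta_{ij}^{1/4},\qquad\sum_j(3\alpha_{ij}+\beta_{ji})\leq4\omega_i\Lambda_{0,ii}.
\]

\section{Robustness of Barrier MPC}\label{rob}
The new multipliers need not be positive, and the homotopy hypothesis of~\cite{MR} may fail for them. Compactness of $\cU$ makes that hypothesis unnecessary.

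\begin{theorem}\label{stab}
Let $B\in\cB$ and $\mu\geq0$. If $\phi$ admits $\Pi[M,K,Z]$ and (\ref{test}) holds, then the loop (\ref{loop}) is stable.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{appB}.
\end{IEEEproof}

\subsection{A Margin Independent of the Horizon}
Let the measured output be $Cx+w$, where $w=\Delta(Wu)$ and $W\in\mathbf{RH}_\infty$. A stable observer based on the model returns $x+J_yw$, where $J_y\in\mathbf{RH}_\infty$ is its transfer function from the measurement. The system $G$ is then
\begin{equation}\label{of}
\begin{split}
&v=Wu,\qquad\theta=-S(x+J_yw),\\
&u=EU,\qquad x=(zI-A)^{-1}B_uu.
\end{split}
\end{equation}
Let $P=A^TPA+Q$, and choose $\gamma>1$ with $P\preceq\gamma Q$. Put $\sigma=1-1/\gamma$ and $\tilde R=R+\mu mI$, and define the matrix $T_\sigma$ by
\[
T_\sigma U=\big((1-\sigma^{N-1})\hat u_1,\dots,(1-\sigma)\hat u_{N-1},0\big).
\]
This is an average of shifted and truncated plans, of the kind used in Lyapunov proofs for MPC without terminal conditions~\cite{Grimm,Grune}.

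\begin{theorem}\label{rh}
Let $\mu\geq0$, and let every stage have the same constraint set and barrier, so that $B(U)=\sum_ib(\hat u_i)$. Suppose that $N\geq\gamma\ln\gamma$ and
\begin{equation}\label{sg}
\|W\tilde R^{-1/2}\|_\infty\,\|(P-Q)^{1/2}J_y\|_\infty<1.
\end{equation}
Then, with $M=I-z^{-1}T_\sigma$, the map $\phi$ admits $\Pi[M,\tilde H,0]$, and a positive multiple of this IQC satisfies (\ref{test}) for (\ref{of}). Hence the loop is stable.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{appC}.
\end{IEEEproof}

\begin{remark}
This $M$ belongs to the nonsymmetric class for repeated nonlinearities~\cite{KS,MS}. The point of the theorem is that it always passes the test under (\ref{sg}). For $R=rI$, the certified size of the uncertainty is proportional to $\sqrt{r+\mu m}$.
\end{remark}

\subsection{Examples}
The first example compares Theorem~\ref{rh} with the block-diagonal multipliers of~\cite{PHCT,SKB}. Take
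\begin{equation}\label{plant1}
A=\begin{bmatrix}2.7&-2.43&0.729\\1&0&0\\0&1&0\end{bmatrix},\quad B_u=\begin{bmatrix}1\\0\\0\end{bmatrix},
\end{equation}
so that $A$ has a triple eigenvalue at $0.9$. Let $Q=I$ and $R=r$, and impose $-0.5\leq\hat u_i\leq1$ with the barrier (\ref{log}) and unit weights. The state is measured and there is no uncertainty.

\begin{proposition}\label{ex1}
There is $r_0>0$ such that, if $r+\mu m\leq r_0$, then for no horizon $N$ does a diagonal ZF multiplier $M$ satisfy (\ref{test}) with $\Pi[M,\tilde H,0]$. The multiplier of Theorem~\ref{rh} does so for every $N\geq\gamma\ln\gamma$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{appD}.
\end{IEEEproof}

The second example compares Corollary~\ref{poly} with all full-block ZF multipliers. Let $N=1$, $c=(1,-1)^T$ and
\[
A=-2\,\one c^T,\quad B_u=I,\quad Q=R=\diag(1/2,\,2).
\]
Both inputs lie in $[-1,1]$, with the barrier (\ref{log}) and unit weights. Then $A^2=0$, $H=\diag(1,4)$, $m=2$ and $H_0=\tilde H$. As in the gain margin problem of~\cite{PHCT}, the measurement is multiplied by $\kappa>0$, so that $\theta=-\kappa Sx$. Since $S=-H\one c^T$ and $c^TA=0$,
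\begin{equation}
G(z)=\kappa z^{-1}H\one c^T.
\end{equation}

\begin{proposition}\label{ex2}
In this example, let $0<\mu\leq0.01$.
\begin{enumerate}
\item If $\kappa\geq3$, no summable $M$ with $M+M^*\succeq0$ satisfies (\ref{test}) with $\Pi[M,\tilde H,0]$. This excludes every full-block ZF multiplier.
\item If $\kappa\leq0.45/\sqrt\mu$, a static multiplier from Corollary~\ref{poly} satisfies (\ref{test}), and the loop is stable.
\item If $\kappa\geq2.2/\sqrt\mu$, the loop is not stable.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
1) For $\beta\geq0$ let $a(\beta)=(H+\beta I)^{-1}H\one$. Then
\[
-c^Ta(\beta)=f(\beta):=\frac{3\beta}{(1+\beta)(4+\beta)}.
\]
Since $f(2)=1/3$ and $f$ tends to zero at infinity, $\kappa f(\beta)=1$ for some $\beta\geq2$. For $U=a(\beta)$ we get $G(-1)U=(H+\beta I)U$. At $z=-1$ the quadratic form in (\ref{test}) equals $(\beta-2\mu)U^T(M+M^*)(-1)U\geq0$, so the test fails.

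2) Take $M=H_0^{-1}(cc^T+4\mu I)$. It satisfies (\ref{lp}) with $L=[I\ \ {-I}]^T$ and $D=(1+4\mu)\diag(H_0^{-1},H_0^{-1})$. Corollary~\ref{poly} gives $Z=4\mu(1+4\mu)H_0^{-1}\preceq4\mu(1+4\mu)I$.

Let $a=a(2\mu)$, so that $|a|\leq\sqrt2$ and $|a^Tc|\leq1.5\mu$. For $|z|=1$, $U\in\mathbb C^2$ and $e=c^TU$, half of the quadratic form is
\[
\operatorname{Re}\big[\kappa z\bar e\,a^T(ce+4\mu U)\big]-|e|^2-4\mu|U|^2+\tfrac12U^*ZU.
\]
This is at most
\[
-(1-1.5\mu\kappa)|e|^2+4\sqrt2\,\mu\kappa|e||U|-2\mu(1-4\mu)|U|^2.
\]
The last expression is negative definite in $(|e|,|U|)$ if
\[
4\kappa^2\mu<(1-4\mu)(1-1.5\mu\kappa).
\]
The left side is at most $0.81$ and the right side exceeds $0.89$. Stability follows from Theorem~\ref{stab}.

3) The components $\phi_i(s)$ of $\phi(sH\one)$ solve $u+2\mu_iu/(1-u^2)=s$, where $\mu_1=\mu$ and $\mu_2=\mu/4$. At $s=1$ this reads
\[
(1-u)^2=\mu_i\frac{2u}{1+u},\qquad0<u<1.
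\]
Hence $1-\phi_2(1)\leq\sqrt\mu/2$. Also $\phi_1(1)\geq0.9$, which gives $1-\phi_1(1)\geq0.97\sqrt\mu$.

The function $\delta=\phi_2-\phi_1$ is odd, continuous and bounded, and $\kappa\delta(1)\geq2.2\cdot0.47>1$. So $\kappa\delta(s)=s$ for some $s>1$. The single pulse $d_0=sH\one$ then produces $\theta_t=(-1)^tsH\one$ for all $t\geq0$, and $U\notin l_2$.
\end{IEEEproof}

\begin{remark}\label{sharp}
The new test is within a factor of five of the true margin, while the conservatism of the ZF test is unbounded as $\mu\to0$. For $\mu=0$, the calculation in 2) with $M=H^{-1}(cc^T+\epsilon I)$ and $0<\epsilon<2/\kappa^2$ proves stability for every $\kappa$. A barrier can therefore destabilize a stable nominal MPC, and the correction in Corollary~\ref{poly} cannot be omitted.
\end{remark}

\section{Conclusion}\label{conc}
For hard, time-invariant input constraints, the multipliers that occur in IQCs with zero upper left block are generated by the filters that preserve feasibility. They form a larger class than the ZF multipliers, can be searched by convex programming for polytopes with the logarithmic barrier, and can reduce conservatism by an unbounded factor. For $\mu>0$ and general constraints, the smallest valid correction $Z$ has not been determined. IQCs with a nonzero upper left block have not been characterized, and the stability tests are sufficient conditions only. Soft constraints are covered only by Theorem~\ref{dc}.

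\appendices
\section{Proof of Lemma~\ref{cone}}\label{appA}
1) Let $\cU$ contain the ball of radius $r$ about the origin. Given $\nu$, let $V_0$ maximize $\nu^Tv$ on $\cU$. For finitely many $k\neq0$, choose $V_{-k}$ in that ball to minimize $\nu^TM_kV_{-k}$. Then (\ref{adm}) gives
\[
r\sum_{k\neq0}|M_k^T\nu|\leq\nu^TM_0V_0.
\]
Taking for $\nu$ the coordinate vectors shows that $M$ is summable. Truncation then extends (\ref{adm}) to all feasible $V$.

2) The inclusion $\cF\subset\cA$ follows from the definition of the normal cone. The ``if'' statement follows on letting $\epsilon\to0$ in (\ref{adm}).

Now let $M\in\cA$. For small $s>0$, the operator $T=(I+sM)^{-1}$ is summable. Let $\hat V$ be feasible and finitely supported, and put $V=T\hat V$. Since $V_t\to0$, the gauge of $V_t$ with respect to $\cU$ attains its maximum $\rho$ at some $t_0$.

Suppose $\rho>1$. Then $V/\rho$ is feasible, and there is $\nu\in\cN(V_{t_0}/\rho)$ with $\nu^TV_{t_0}=\rho$. By part 1),
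\[
1\geq\nu^T\hat V_{t_0}=\rho+s\nu^T(MV)_{t_0}\geq\rho,
\]
which is a contradiction. So $V$ is feasible, and by truncation $T$ preserves feasibility. Finally,
\[
M+\epsilon I=\tfrac1s(I-T)+\epsilon(I-T'),\qquad T'=-\tfrac s\epsilon M^2T.
\]
For small $s$, the sum $\sum_k\|T'_k\|$ is small, so $T'$ preserves feasibility. Since $\cU$ is convex, $\cF$ is closed under addition. Thus $M+\epsilon I\in\cF$.

3) Suppose (\ref{lp}) holds. Since $\cU$ is compact, $L$ has full column rank, so $M$ is summable. For $c>\max_iD_{ii}$, the operator $T=I-M/c$ satisfies $LT=(I-D/c+\Theta/c)L$. The first factor on the right has nonnegative coefficients and row sums at most one. So $T$ preserves feasibility and $M\in\cF$.

Conversely, let $M\in\cA$ and fix $i$. For $k\neq0$, linear programming duality gives a row $\Theta_{k,i}\geq0$ with
\[
\Theta_{k,i}L=-L_iM_k,\qquad\Theta_{k,i}\one=\max_{v\in\cU}(-L_iM_kv).
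\]
If the face $\cU_i=\{v\in\cU:L_iv\geq1\}$ is nonempty, duality also gives $\Theta_{0,i}\geq0$ and $D_{ii}\geq0$ with
\begin{align*}
\Theta_{0,i}L-D_{ii}L_i&=-L_iM_0,\\
\Theta_{0,i}\one-D_{ii}&=\max_{v\in\cU_i}(-L_iM_0v).
\end{align*}
By (\ref{adm}) with $\nu=L_i^T$, the sum of all these maxima is nonpositive. This is row $i$ of (\ref{lp}).

If $\cU_i$ is empty, treat $k=0$ like the other indices. Duality gives $L_i=\lambda L$ for a row $\lambda\geq0$ with $\lambda\one<1$. Add $s\lambda$ to $\Theta_{0,i}$ and set $D_{ii}=s$. For large $s$, row $i$ of (\ref{lp}) again holds.

\section{Proof of Theorem~\ref{stab}}\label{appB}
Write $p=(w,U)$ and $q=(v,\theta)$, and let $\Sigma(q,p)$ be the left side of (\ref{test}). If $p,e\in l_2$ and $\Sigma(Gp+e,p)\geq0$, then
\[
0\leq-\epsilon\|p\|^2+c_1\|p\|\|e\|+c_1\|e\|^2
\]
for a constant $c_1$. Hence $\|p\|\leq c\|e\|$ for a constant $c$.

Consider a solution of (\ref{loop}), and let the superscript $\ell$ denote truncation to $t\leq\ell$. Since $\phi$ is memoryless with $\phi(0)=0$, and $\Delta$ is causal with gain at most one, $\Sigma(q^\ell,p^\ell)\geq0$. Moreover, $q^\ell=Gp^\ell+d^\ell-\eta$, where $\eta$ is the free response of $G$ after time $\ell$. If $\zeta$ is the state of a stable realization of $G$, then $\|\eta\|\leq c_2|\zeta_{\ell+1}|$. Therefore
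\begin{equation}\label{trunc}
\|p^\ell\|\leq c\big(\|d\|+c_2|\zeta_{\ell+1}|\big).
\end{equation}

Because $\cQ(\theta,0)=0$, the choice $U=0$ in (\ref{test}) shows that the block $G_{11}$ from $w$ to $v$ has norm less than one. Compactness of $\cU$ gives $\|U^\ell\|^2=O(\ell)$. From
\[
\|w^\ell\|\leq\|G_{11}\|_\infty\|w^\ell\|+\|G_{12}\|_\infty\|U^\ell\|+\|d\|
\]
we obtain $\|p^\ell\|^2=O(\ell)$, and so $\sum_{t\leq\ell+1}|\zeta_t|^2=O(\ell)$. Hence $\zeta$ has a bounded subsequence, and (\ref{trunc}) shows that $p\in l_2$. Then $\zeta_\ell\to0$, and (\ref{trunc}) gives $\|p\|\leq c\|d\|$.

\section{Proof of Theorem~\ref{rh}}\label{appC}
The operator $z^{-1}T_\sigma$ preserves feasibility, so the IQC holds for $\mu=0$. Let $\mu>0$. The function $\tilde B(U)=B(U)-\frac m2|U|^2$ is a sum of identical nonnegative convex stage terms that vanish at zero. Hence $\tilde B(T_\sigma U)\leq\tilde B(U)$, and convexity gives
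\[
\nabla\tilde B(U_t)^T(U_t-T_\sigma U_{t-1})\geq\tilde B(U_t)-\tilde B(U_{t-1}).
\]
Summation and (\ref{kkt}) prove the IQC.

To verify (\ref{test}), let $\tilde J$ be the cost (\ref{cost}) with $\tilde R$ in place of $R$, and so with $\tilde H$ in place of $H$. For $1\leq j\leq N$ let $U^{[j]}=(\hat u_1,\dots,\hat u_{j-1},0,\dots,0)$. The free response from $\hat x_j$ costs at most $|\hat x_j|_P^2\leq\gamma|\hat x_j|_Q^2$. Therefore
\begin{multline*}
\tilde J(\hat x_1,U^{[j]})-\tilde J(\hat x_0,U)\\
\leq-|\hat x_0|_Q^2-|\hat u_0|_{\tilde R}^2+\gamma|\hat x_j|_Q^2-\sum_{i=j}^N|\hat x_i|_Q^2.
\end{multline*}
Average with the weights $p_1=\sigma^{N-1}$ and $p_j=\sigma^{N-j}/\gamma$ for $j\geq2$. They satisfy $\sum_{j\leq i}p_j=\sigma^{N-i}$ and $\sum_jp_jU^{[j]}=T_\sigma U$. The coefficient of $|\hat x_i|_Q^2$ vanishes for $i\geq2$. For $i=1$ it is $\gamma\sigma^N\leq\gamma e^{-N/\gamma}\leq1$. By convexity of $\tilde J$,
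\begin{equation}\label{decr}
\tilde J(\hat x_1,T_\sigma U)-\tilde J(\hat x_0,U)\leq|\hat x_1|_Q^2-|\hat x_0|_Q^2-|\hat u_0|_{\tilde R}^2.
\end{equation}

Now let $U\in l_2$ be arbitrary, with $u$ and $x$ as in (\ref{of}). Since $\tilde J$ is quadratic,
\begin{multline*}
2(\tilde HU_t+Sx_t)^T(MU)_t\\
=\tilde J(x_t,U_t)-\tilde J(x_t,T_\sigma U_{t-1})+|(MU)_t|_{\tilde H}^2.
\end{multline*}
Sum over $t$, and use (\ref{decr}) with $\hat x_0=x_{t-1}$ and $\hat x_1=x_t$. This gives
\begin{equation}\label{ret}
2\ip{\tilde HU+Sx}{MU}\geq\|u\|_{\tilde R}^2+\|MU\|_{\tilde H}^2.
\end{equation}
Also $Y\preceq P$, and $\min_U\tilde J(x,U)\geq|x|_Q^2$ means $Y-S^T\tilde H^{-1}S\succeq Q$. Thus $S^T\tilde H^{-1}S\preceq P-Q$.

Let $a_1$ and $a_2$ be the two norms in (\ref{sg}), and choose $\eta>a_1^2$ with $\eta a_2^2<1$. For the IQC $\eta\Pi[M,\tilde H,0]$, (\ref{ret}) bounds the left side of (\ref{test}) by
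\[
-\eta\|MU\|_{\tilde H}^2+2\eta a_2\|w\|\,\|MU\|_{\tilde H}-\|w\|^2.
\]
This form is negative definite. Since $T_\sigma$ is nilpotent, $M$ has a bounded inverse, and (\ref{test}) follows. Theorem~\ref{stab} gives stability.

\section{Proof of Proposition~\ref{ex1}}\label{appD}
The second statement is Theorem~\ref{rh} without uncertainty. For the first, put $\tilde r=r+\mu m$. Let $P_n$ be the optimal cost matrix of the unconstrained problem with horizon $n$ and input weight $\tilde r$, with $P_0=I$. The unconstrained gain for horizon $N$ is
\[
K_N=(\tilde r+B_u^TP_{N-1}B_u)^{-1}B_u^TP_{N-1}A.
\]
For $\tilde r=0$ the policy $u=-B_u^TAx$ is optimal, because it makes every new entry of the state zero. The cost matrices are then $I$, $\diag(2,2,1)$ and $\diag(3,2,1)$ for $n=0$, $n=1$ and $n\geq2$. This policy uses at most three nonzero inputs, so for $\tilde r>0$ the matrices $P_n$ differ from these by $O(\tilde r)$, uniformly in $n$. Hence $K_N\to B_u^TA$ as $\tilde r\to0$, uniformly in $N$.

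The matrix $A-\frac19B_uB_u^TA$ has characteristic polynomial $(z^3+8(z-0.9)^3)/9$. One root is $0.9/(1-\frac12e^{\mathrm i\pi/3})$, whose modulus is $1.8/\sqrt3>1$. So there is $r_0$ such that $A-\frac19B_uK_N$ has spectral radius above one for all $\tilde r\leq r_0$ and all $N$. Since $A$ is Schur stable, $A-\lambda B_uK_N$ has an eigenvalue $z$ with $|z|=1$ for some $\lambda\in(0,1/9)$. Let $x$ be an eigenvector.

An additional weight $\beta$ on $\hat u_0$ multiplies the unconstrained gain by
\[
\frac{\tilde r+B_u^TP_{N-1}B_u}{\beta+\tilde r+B_u^TP_{N-1}B_u}.
\]
Choose $\beta>0$ so that this factor is $\lambda$, and let $U=-(\tilde H+\beta E^TE)^{-1}Sx$. Then $EU=-\lambda K_Nx$, so $x=(zI-A)^{-1}B_uEU$ and $U\neq0$. It follows that $(G(z)-\tilde H)U=\beta E^TEU$. For a diagonal ZF multiplier, the quadratic form in (\ref{test}) at this frequency is $2\beta\operatorname{Re}M_{11}(z)\,|EU|^2\geq0$. The test therefore fails.

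\end{document}
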